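# Contrastive Transfer Bounds Follow from Projecting onto the Linear Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi et al. (2022) bound the downstream error of a representation that nearly minimizes the spectral contrastive loss within a linear function class. Their proof uses nine lemmas and an imported perturbation bound. We give a one-page proof that needs only the spectral theorem, completing a square, and the triangle and Cauchy–Schwarz inequalities. The idea is to bound the contrastive loss directly in terms of the predictors available to the downstream linear probe. The argument recovers the theorem with its original constants and proves a stronger one: the downstream error is at most $(\sqrt\delta+\sqrt\epsilon)^2/\lambda_{d+1}$. Here $\delta$ is the least-squares error of predicting the label from the features of one augmentation, $\epsilon$ is the contrastive suboptimality within the class, and $\lambda_{d+1}$ is an eigenvalue of the feature Laplacian. No dimension factor or difference of eigenvalues appears.

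## 1 Introduction

Contrastive learning trains a representation on unlabeled data, but the representation is judged by how well a linear probe predicts labels from it. A transfer bound relates these two objectives. Saunshi et al. (2022) showed that when different inputs have disjoint augmentations, a useful transfer bound must take the function class into account. Their main theorem (Theorem 4.5 in the arXiv version) provides such a bound for representations that are linear in a fixed feature map.

Their proof starts among functions of *augmentations*, where it shows that the representation nearly contains some leading singular vectors. It then carries this conclusion over to functions of *inputs*, where the label is defined, by truncating and inverting a singular value decomposition. This suggests two questions. *Can one argue on the input side from the start? Is anything lost by doing so?* The answers are *yes* and *no*.

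- **One projection.** The probe's error is determined by the projection onto its space of predictors. Completing a square bounds the contrastive loss in terms of that same projection.
- **One eigenbasis.** Label error and contrastive suboptimality then control two weighted sums over the same eigenvectors. A triangle inequality combines them.
- **A stronger bound.** The result implies the original theorem for every value of its truncation parameter. On the hypercube example of Saunshi et al., it improves $32k\epsilon$ to $4\epsilon$.

**Organization.** Section 2 gives the definitions, and Section 3 uses a two-bit example to show what bound to expect. Section 4 states the results. Appendix B contains the entire proof of the main theorem and relies on no result from the cited papers.

### 1.1 Related work

HaoChen et al. (2021) introduced the spectral contrastive loss, interpreted it as matrix factorization, and used a Rayleigh quotient to place the label near a leading eigenspace. Saunshi et al. (2022) adapted this analysis to linear classes. We keep both ideas, along with their reduction from classification to regression. Theirs is the only earlier proof of the full statement that we know.

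Later work proves related statements. Johnson et al. (2023) determine the worst-case approximation error of the exact leading eigenspace, which is the analogue of our term $\delta/\lambda_{d+1}$. Cabannes et al. (2023) treat kernel classes under assumptions aligning the target with the representation. HaoChen and Ma (2023) treat nonlinear classes under assumptions on the clusters or eigenfunctions they can implement. Zhai et al. (2024) are closest in viewpoint: they use an operator on functions of inputs and avoid eigenvalue differences. Their approximation bound is expressed through a "trace gap" and can stay positive even for an optimal encoder and an exactly invariant target, so it does not give the theorem considered here.

Two elementary devices in our proof are known. The rank count leading to (6) is the one behind the curvature lemma of Vu and Lei (2013, Lemma 4.2), in the weighted form of Reiß and Wahl (2020, Lemma 2.6). The weights used to split the label have the shape of the linear filter of Pinsker (1980). Our contribution is inequality (5), which lets these devices act directly on the probe, and the transfer bound that results.

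## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Matrices carry the Frobenius norm $\|\cdot\|_F$ and inner product $\langle\cdot,\cdot\rangle$. For an orthogonal projection $Q$, let $Q^\perp=I-Q$. For a vector-valued function $h$, let $\Sigma(h)=\mathbb E[hh^\top]$.

**Augmentations.** An input $\bar x$ is drawn from a distribution $p$ on a finite set $\bar{\mathcal X}$. Given $\bar x$, the augmentations $x,x^+\in\mathcal X$ are independent draws from $\mathcal A(\cdot\mid\bar x)$. The negative sample $x^-$ is an independent copy of $x$. For a function $h$ on $\mathcal X$, put $h_{\mathcal A}(\bar x)=\mathbb E[h(x)\mid\bar x]$.

**Contrastive learning.** Fix square-integrable features $\phi:\mathcal X\to\mathbb R^D$ with $\Sigma(\phi)$ invertible. The function class and the loss are

$$
\mathcal F_\phi=\{W^\top\phi : W\in\mathbb R^{D\times d}\},\qquad
L_{\rm spec}(f)=-2\,\mathbb E\big[f(x)^\top f(x^+)\big]+\mathbb E\big[(f(x)^\top f(x^-))^2\big].
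$$

Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of the *feature Laplacian*

$$
I_D-\Sigma(\phi)^{-1/2}\,\Sigma(\phi_{\mathcal A})\,\Sigma(\phi)^{-1/2}.
$$

They lie in $[0,1]$, since $0\preceq\Sigma(\phi_{\mathcal A})\preceq\Sigma(\phi)$ by conditional Cauchy–Schwarz. We set $\lambda_i=1$ for $i>D$.

**Downstream task.** For a label $\bar y^\star:\bar{\mathcal X}\to\{\pm1\}$, define

$$
L_{\rm clf}(f;\bar y^\star)=\inf_w\Pr\big[\bar y^\star(\bar x)\,w^\top f_{\mathcal A}(\bar x)\le0\big],\qquad
L_{\rm reg}(f;\bar y^\star)=\inf_w\mathbb E\big(w^\top f_{\mathcal A}(\bar x)-\bar y^\star(\bar x)\big)^2 .
$$

Ties count as mistakes, so our bounds hold under any tie-breaking rule. Every mistake has squared error at least $1$, so $L_{\rm clf}\le L_{\rm reg}$.

**Transfer bounds.** The original bound involves a labeling $g:\mathcal X\to\{\pm1\}$ of the augmentations, through

$$
\Delta_{\mathcal A}(g,\bar y^\star)=\Pr[g(x)\ne\bar y^\star(\bar x)],\qquad
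L_{\rm reg}(\phi;g)=\inf_w\mathbb E\big(w^\top\phi(x)-g(x)\big)^2 .
$$

Ours involves the *label error* of the features and the *suboptimality* of $f$:

$$
\delta=\inf_w\mathbb E\big(w^\top\phi(x)-\bar y^\star(\bar x)\big)^2\in[0,1],\qquad
\epsilon=L_{\rm spec}(f)-\inf_{f^\star\in\mathcal F_\phi}L_{\rm spec}(f^\star).
$$

## 3 Warm-up: contrastive learning on two bits

Transfer can fail because the loss prefers a feature unrelated to the label, or because training misses the preferred feature. Two bits are enough to show both failures.

**Example 1.** Let $\bar x$ be uniform on $\{\pm1\}^2$ and fix $\lambda\in(0,1)$. Let $x=(\bar x_1,\xi\bar x_2)$, where $\xi$ is an independent sign with mean $\sqrt{1-\lambda}$. Take $\phi(x)=x$ and $d=1$.

Here $\Sigma(\phi)=I$ and $\Sigma(\phi_{\mathcal A})=\mathrm{diag}(1,1-\lambda)$, so $\lambda_{d+1}=\lambda$. The representation $w^\top x$ has loss $\|w\|^4-2\|w\|^2+2\lambda w_2^2$, whose minimum is $-1$. In both rows below, $f_{\mathcal A}$ is independent of the label.

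| Label | $f(x)$ | $\delta$ | $\epsilon$ | $L_{\rm reg}$ | $L_{\rm clf}$ |
|---|---|---|---|---|---|
| $\bar x_2$ | $x_1$ | $\lambda$ | $0$ | $1$ | $1/2$ |
| $\bar x_1$ | $\sqrt{1-\lambda}\,x_2$ | $0$ | $\lambda(2-\lambda)$ | $1$ | $1/2$ |

Transfer can therefore fail completely once either $\delta$ or $\epsilon$ is of order $\lambda_{d+1}$. The next section shows that it succeeds whenever both are much smaller.

## 4 Improved analysis

### 4.1 Transfer guarantee for linear classes

**Theorem 4.1.** *If $\lambda_{d+1}>0$, then every $f\in\mathcal F_\phi$ satisfies*

$$
L_{\rm clf}(f;\bar y^\star)\le L_{\rm reg}(f;\bar y^\star)\le\frac{(\sqrt\delta+\sqrt\epsilon)^2}{\lambda_{d+1}} .
$$

Weakening the right-hand side gives the original result. As usual, a bound with a zero denominator is read as vacuous.

**Corollary 4.1** (Theorem 4.5 of Saunshi et al., 2022). *For every $f\in\mathcal F_\phi$ and $d'\in[d]$,*

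$$
L_{\rm clf}(f;\bar y^\star)\le
\frac{\inf_{g}4\Big(2\Delta_{\mathcal A}(g,\bar y^\star)+\sqrt{L_{\rm reg}(\phi;g)}\Big)}{\lambda_{d'+1}}
+\frac{2d'\epsilon}{(1-\lambda_{d'})(\lambda_{d+1}-\lambda_{d'})^2},
$$

*where $g$ ranges over labelings $\mathcal X\to\{\pm1\}$.*

Both statements are proved in Appendix B.

**Takeaways.** The first row of Example 1 attains the regression bound of Theorem 4.1 for every $\lambda$. The second attains it up to the factor $2-\lambda$, which tends to $1$ as $\lambda\to1$. So in the regression bound, neither $\sqrt\delta$ nor $\sqrt\epsilon$ can be given a smaller constant coefficient. In both rows, the classification error is within a factor $4$ of the bound.

### 4.2 Revisiting the hypercube

In the hypercube example of Saunshi et al., $\bar x$ is uniform on $\{\pm1\}^D$. An augmentation keeps the first $k\ge1$ coordinates and multiplies the others by an independent $\tau$ that is uniform on $(0,1]$. The label is $\bar x_1$, and $\phi(x)=x$. Their guarantee is $L_{\rm clf}\le32k\epsilon$. Theorem 4.1 removes the dependence on $k$.

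**Corollary 4.2.** *In the hypercube example with $d\ge k$, every $f\in\mathcal F_\phi$ satisfies $L_{\rm clf}(f;\bar y^\star)\le4\epsilon$.*

The calculation is in Appendix A.

## 5 Conclusion

For linear classes, the transfer guarantee comes down to comparing the label error and the suboptimality with a single eigenvalue. The proof is short because it studies the probe's space of predictors throughout. It uses linearity of the class to supply a competitor built from eigenvectors. Finding a substitute for that competitor is a natural first step toward a similar proof for nonlinear classes.

## A Omitted proofs

### A.1 Proof of Corollary 4.2

The label is the first feature, so $\delta=0$. Both $\Sigma(\phi)$ and $\Sigma(\phi_{\mathcal A})$ are diagonal, with first $k$ entries equal to $1$. Their remaining entries are $\mathbb E\tau^2=1/3$ and $(\mathbb E\tau)^2=1/4$, respectively. Thus $\lambda_i=1/4$ for $k<i\le D$, and $\lambda_{d+1}\ge1/4$. Apply Theorem 4.1. $\square$

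## B Proof for linear representations

### B.1 Matrix notation

Replacing $\phi$ by $\Sigma(\phi)^{-1/2}\phi$ changes none of $\mathcal F_\phi$, $\delta$, or the $\lambda_i$. So assume $\Sigma(\phi)=I$.

Let $B$ be the matrix with rows $\sqrt{p(\bar x)}\,\phi_{\mathcal A}(\bar x)^\top$, and let $y$ be the unit vector with entries $\sqrt{p(\bar x)}\,\bar y^\star(\bar x)$. If necessary, append zero rows to both so that there are more than $d$ rows.

The matrix $K=BB^\top$ has the same nonzero eigenvalues as $B^\top B=\Sigma(\phi_{\mathcal A})$. It therefore has an orthonormal eigenbasis $(v_i)$ with eigenvalues $\gamma_i=1-\lambda_i$. Write $y=\sum_ic_iv_i$, so that $\sum_ic_i^2=1$.

For $f=W^\top\phi$, let $Q$ be the orthogonal projection onto the column space of $BW$. This is the probe's space of predictors, and its dimension is at most $d$.

### B.2 Connecting the losses to matrices

The rows of $BW$ are $\sqrt{p(\bar x)}\,f_{\mathcal A}(\bar x)^\top$, and $B^\top y=\mathbb E[\bar y^\star(\bar x)\phi(x)]$. Expanding the definitions gives

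$$
L_{\rm reg}(f;\bar y^\star)=\min_w\|BWw-y\|^2=\|Q^\perp y\|^2, \tag{1}
$$

$$
\delta=\min_w\big(\|w\|^2-2w^\top B^\top y+1\big)=1-y^\top Ky=\sum_i\lambda_ic_i^2, \tag{2}
$$

$$
L_{\rm spec}(f)=-2\,\mathbb E\|f_{\mathcal A}(\bar x)\|^2+\|\Sigma(f)\|_F^2=-2\|BW\|_F^2+\|W^\top W\|_F^2. \tag{3}
$$

Equation (3) uses that $x,x^+$ are independent given $\bar x$, and that $x,x^-$ are independent.

### B.3 Proof of main result

**Proof of Theorem 4.1.** Put $\lambda=\lambda_{d+1}$ and $\gamma=\gamma_{d+1}$. By (1), we must show that $\|Q^\perp y\|\le\sqrt{\delta/\lambda}+\sqrt{\epsilon/\lambda}$. Step 1 bounds $Q^\perp$ on the eigenvectors, and Step 2 passes to $y$.

**Step 1: Suboptimality controls the probe.** Consider the competitor $W_\star$ with columns $B^\top v_1,\dots,B^\top v_d$. Then $W_\star^\top W_\star=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$, and $BW_\star$ has columns $\gamma_iv_i$. By (3), its loss is $-\sum_{i\le d}\gamma_i^2$. Hence

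$$
\epsilon\ge L_{\rm spec}(f)+\sum_{i\le d}\gamma_i^2. \tag{4}
$$

Since $QBW=BW$, we have $\|BW\|_F^2=\langle WW^\top,B^\top QB\rangle$. Completing the square in (3) gives

$$
\begin{aligned}
-L_{\rm spec}(f)&=2\langle WW^\top,B^\top QB\rangle-\|WW^\top\|_F^2\\
&\le\|B^\top QB\|_F^2=\|QKQ\|_F^2\le\|QK\|_F^2=\sum_i\gamma_i^2\|Qv_i\|^2.
\end{aligned}\tag{5}
$$

Here we used $\|M^\top M\|_F=\|MM^\top\|_F$ for $M=W$ and for $M=QB$.

Now $\sum_i\|Qv_i\|^2=\operatorname{rank}Q\le d$, and $\gamma_i^2\le\gamma^2$ for $i>d$. The last sum in (5) is therefore at most $d\gamma^2+\sum_{i\le d}(\gamma_i^2-\gamma^2)\|Qv_i\|^2$. Substituting into (4) and using $1-\|Qv_i\|^2=\|Q^\perp v_i\|^2$, we obtain

$$
\epsilon\ge\sum_{i\le d}(\gamma_i^2-\gamma^2)\,\|Q^\perp v_i\|^2. \tag{6}
$$

**Step 2: Splitting the label.** Set $s_i=1-\lambda_i/\lambda$ for $i\le d$, and $s_i=0$ for $i>d$. These weights lie in $[0,1]$ and satisfy

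$$
(1-s_i)^2\le\frac{\lambda_i}{\lambda}\quad\text{for all }i,\qquad\qquad
s_i^2\le\frac{\gamma_i^2-\gamma^2}{\lambda}\quad\text{for }i\le d. \tag{7}
$$

The first inequality holds because $1-s_i=\min(1,\lambda_i/\lambda)$. The second is the product of $s_i=(\gamma_i-\gamma)/\lambda$ and $s_i\le1-\lambda_i\le\gamma_i+\gamma$.

Split $y=\sum_i(1-s_i)c_iv_i+\sum_{i\le d}s_ic_iv_i$. The triangle inequality, followed by Cauchy–Schwarz with $\sum_ic_i^2=1$, gives

$$
\|Q^\perp y\|
\le\Big(\sum_i(1-s_i)^2c_i^2\Big)^{1/2}+\Big(\sum_{i\le d}s_i^2\|Q^\perp v_i\|^2\Big)^{1/2}
\le\sqrt{\frac\delta\lambda}+\sqrt{\frac\epsilon\lambda}.
$$

The last step uses (7), together with (2) for the first term and (6) for the second. $\square$

**Proof of Corollary 4.1.** Fix $g$, and write $\Delta=\Delta_{\mathcal A}(g,\bar y^\star)$ and $R=L_{\rm reg}(\phi;g)$. In $L^2$ of the pair $(\bar x,x)$, the functions $\bar y^\star(\bar x)$ and $g(x)$ are at distance $2\sqrt\Delta$ from each other. Their distances to the span of the features are $\sqrt\delta$ and $\sqrt R$. Hence $|\sqrt\delta-\sqrt R|\le2\sqrt\Delta$. Squaring and using $\delta\le1$ gives $\delta\le4\Delta+2\sqrt R$. By Theorem 4.1,

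$$
L_{\rm clf}(f;\bar y^\star)\le\frac{2\delta+2\epsilon}{\lambda_{d+1}}\le\frac{4(2\Delta+\sqrt R)}{\lambda_{d+1}}+\frac{2\epsilon}{\lambda_{d+1}} .
$$

For the first term, use $\lambda_{d+1}\ge\lambda_{d'+1}$. For the second, use $d'\ge1$ and $\lambda_{d+1}\ge(1-\lambda_{d'})(\lambda_{d+1}-\lambda_{d'})^2$. Taking the infimum over $g$ finishes the proof. $\square$

### B.4 Discussion of the proof

Part of the saving is notational: whitening the features makes the augmentation graph and its normalized matrices unnecessary. Three substantive ingredients of the original proof also disappear.

- *The imported low-rank approximation results.* The original characterizes the minimizer by the Eckart–Young theorem and handles near-minimizers by Lemma D.10 of HaoChen et al. (2021). Step 1 only evaluates one competitor, completes a square, and counts rank.
- *The passage between left and right singular vectors.* The original controls the span of $f$ on augmentations and builds a probe by inverting singular values. This causes the factor $1/(1-\lambda_{d'})$. Inequality (5) controls the span of $f_{\mathcal A}$ itself, so no probe has to be constructed.
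- *The truncation level.* The original cuts the spectrum at $d'$ and spends the whole suboptimality on each retained direction. This causes the factor $d'/(\lambda_{d+1}-\lambda_{d'})^2$. Inequality (6) spends $\epsilon$ once on all directions together, and the weights $s_i$ leave no cutoff to choose.
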